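\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\e}{\epsilon}

\title{Commitment over Parallel Gaussian Unfair Noisy Channels: Secret Sharing and Undecidability}
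\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Channel noise allows unconditionally secure commitment, even when a cheater has some control over that noise. We study $d$ parallel Gaussian bands on which a cheater may lower the noise variances according to one of finitely many patterns, chosen once for the whole protocol. For $d=1$ this is the Gaussian unfair noisy channel (UNC) of Budkuley, Joshi, Mamindlapally and Yadav. Inputs are either unconstrained or subject to per-band power limits that bind only an honest committer.

We show that commitment over these channels is governed by secret sharing. We cut each band into layers and regard the layers as shareholders. The largest secret they can share, with asymptotically vanishing errors, bounds the rate of every interactive commitment protocol. The bound is achievable to within one bit per layer, and it is the exact capacity when no band has two layers of finite width. We also determine exactly when the capacity is positive.

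Every access structure arises from a channel whose variance parameters lie in $\{1,2,3,4\}$. Together with a theorem of Yashfe on limits of entropy functions, this shows that the exact capacity is undecidable. For instance, with unconstrained inputs, no algorithm can tell whether such a channel has commitment capacity $\frac12\log 6$.
\end{abstract}

\section{Introduction}

A commitment protocol lets Alice fix a string now and disclose it to Bob later. It must be \emph{concealing}, so that Bob learns nothing before the disclosure, and \emph{binding}, so that Alice cannot disclose a different string. Over noiseless links one of these guarantees has to rest on a computational assumption, as in Blum's work~\cite{blum}.

Cr\'epeau and Kilian~\cite{ck} showed that a noisy channel removes the need for such assumptions. Winter \emph{et al.}~\cite{wni} gave a single-letter formula for the best rate, the \emph{commitment capacity}, of any discrete memoryless channel. Nascimento \emph{et al.}~\cite{nbsi} found that this capacity is infinite for the Gaussian channel.

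These results assume that neither party can tamper with the noise. Damg{\aa}rd \emph{et al.}~\cite{dks} dropped the assumption by introducing \emph{unfair noisy channels} (UNCs), and Winter \emph{et al.} asked for an extension of their theory to such models. Cr\'epeau \emph{et al.}~\cite{cdn} found the capacity of the binary UNC, with a converse that restricts the public discussion. Other models of unreliable noise are treated in~\cite{rec,wht}. The work closest to ours is that of Budkuley \emph{et al.}~\cite{bjmy} on the Gaussian UNC, where a cheater picks the noise variance from an interval $[\gamma^2,\delta^2]$. They proved that with unconstrained inputs the capacity is positive exactly when $\delta^2<2\gamma^2$, and they gave a lower bound on it.

On a scalar UNC a cheater has one best move, which is to make the noise as small as possible. With several frequency bands this need not be so: a cheater's equipment may be able to quiet one group of bands or another, but not both. The protocol must then defeat several incomparable attacks at once. We ask whether a capacity formula of the kind found in~\cite{wni,cdn} survives in this setting.

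\begin{definition}[Parallel Gaussian UNC]\label{def:unc}
The channel is specified by \emph{ceilings} $\delta_1^2,\dots,\delta_d^2$ and a finite nonempty set $\Gamma$ of \emph{modes}. A mode $\gamma$ is a list of \emph{floors} $\gamma_1^2,\dots,\gamma_d^2$ with $0<\gamma_i^2\le\delta_i^2$. Its \emph{elasticity} on band $i$ is $E_i(\gamma):=\delta_i^2-\gamma_i^2$. Each use of the channel adds independent $\cN(0,\theta_i^2)$ noise to coordinate $i$ of an input in $\bbR^d$, where
\[
(\theta_1^2,\dots,\theta_d^2)\in\cS:=\bigcup_{\gamma\in\Gamma}\ \prod_{i=1}^d[\gamma_i^2,\delta_i^2].
\]
This vector is the same in all uses. If both parties are honest, it is arbitrary and unknown to them. A cheating party chooses it privately before the protocol starts.
\end{definition}

\textbf{Contributions:} In all our results, a power limit (if there is one) applies only to an honest Alice.
\begin{itemize}
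\item We attach a secret sharing problem to each channel and prove that its optimal value bounds the commitment capacity, with no restriction on interaction in the commit phase (Theorem~\ref{thm:conv}).
\item We achieve the bound to within one bit per layer, and exactly when each band has at most one layer of finite width (Theorem~\ref{thm:ach}). We also find the positive-rate threshold for every channel (Theorem~\ref{thm:pos}).
\item We show that the optimal asymptotic information rate of any access structure can be read off from the capacity of a channel with floors in $\{1,2,3,4\}$ (Theorem~\ref{thm:univ}).
\item We reduce the recognition of limits of entropy functions to the question of whether the capacity equals a fixed constant. By a theorem of Yashfe~\cite{yashfe}, that question is undecidable (Theorem~\ref{thm:undec}). This excludes general formulas of the usual log-determinant type (Corollary~\ref{cor:formula}).
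\end{itemize}

Several of our ingredients come from earlier work. That a noisy copy of Alice's input must determine her string is the idea behind the converse in~\cite{cdn}, and splitting the Gaussian noise between the parties is the idea behind the impossibility proof in~\cite{bjmy}. Our protocol uses the two-round hash challenge of~\cite{dks,cdn,bjmy}. The layers are in the spirit of the deterministic model of Avestimehr \emph{et al.}~\cite{adt}. Zou \emph{et al.}~\cite{zou} treated secret sharing as a compound wiretap problem~\cite{lkps}; our converse goes from a noisy channel back to noiseless secret sharing. Undecidability was known for network coding~\cite{li} and for entropic matroids~\cite{ky}. We know of no earlier such result for commitment.

\textbf{Organization of paper:} Section~\ref{sec:pre} collects our tools and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:res} states the results and Section~\ref{sec:proofs} proves them. The protocol and its security analysis are in the Appendix.

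\section{Notation and Preliminaries}\label{sec:pre}

Logarithms are binary, $[m]:=\{1,\dots,m\}$ and $a^+:=\max\{a,0\}$. Boldface letters are vectors indexed by time. Closeness of distributions refers to statistical distance. We use the bound
\begin{equation}\label{eq:var}
I(X;W|U)\le \bbE\, D_{\mathrm{KL}}\big(P_{W|X,U}\,\|\,P'_{W|U}\big),
\end{equation}
which holds for every kernel $P'_{W|U}$.

\begin{lemma}[Leftover hashing, cf.~\cite{dors}]\label{lem:lhl}
Let $U$ be finite-valued, $\Sigma$ arbitrary and $\Lambda$ a $t$-bit string, all jointly distributed. Suppose an event $\cE$ of probability at least $1-\e$ satisfies $\bbP(U=u,\cE\mid\Sigma)\le2^{-a}$ almost surely for all $u$. Let $\Ext$ be an independent, uniformly random function with $b$-bit outputs. Then $(\Ext(U),\Ext,\Sigma,\Lambda)$ is within $2\e+2^{(b+t-a)/2}$ of the same tuple with $\Ext(U)$ replaced by independent uniform bits.
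\end{lemma}

\begin{lemma}[Strong functional representation~\cite{leg}]\label{lem:sfrl}
Let $X,U,W$ be Euclidean random vectors with $I:=I(X;W|U)<\infty$. There are a seed $Z$ independent of $(X,U)$, a positive integer $J$ determined by $(X,U,Z)$, and a map $\phi$ such that $(X,U,\phi(J,U,Z))$ has the law of $(X,U,W)$ and
\[
H(J)\le I+O(\log(I+2)).
\]
The implied constant is absolute.
\end{lemma}

Here $J$ is the index in the Poisson construction of~\cite{leg}, run for each value of $U$. That construction gives $\bbE\log J\le I+O(1)$, from which the entropy bound follows.

A function $h$ on the subsets of a finite set is \emph{entropic} if $h(I)=H(S_I)$ for some finite-valued random variables $(S_i)$. It is \emph{almost entropic} if it is a pointwise limit of entropic functions. We write $h(I|I'):=h(I\cup I')-h(I')$ and omit braces around single elements.

The almost entropic functions form a closed convex cone~\cite{zy}. In particular, $I\mapsto H(S_I|B)$ is almost entropic whenever the $S_i$ are countable-valued with finite entropy and $B$ is arbitrary. The class is preserved by conditioning on a subset, by deleting, merging or duplicating elements, and by adding an independent element of any size. It is also preserved by \emph{principal extension}:

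\begin{lemma}[cf.~\cite{mc}]\label{lem:ext}
Let $h$ be almost entropic, let $B$ be a subset of its ground set and let $t\ge0$. Extend $h$ to a new element $e$ by $h(e|I):=\min\{t,h(B|I)\}$ for all $I$. The extension is almost entropic.
\end{lemma}

\begin{proof}
By continuity we may assume that $h$ is entropic. Take $n$ independent copies of the variables, and let $S_e$ be the image of $S_B^n$ under a uniformly random function $G$ with $\lfloor nt\rfloor$ output bits. Clearly $H(S_e|S_I^n,G)\le n\min\{t,h(B|I)\}$. Lemma~\ref{lem:lhl}, applied to a prefix of $S_e$ on the conditionally typical event, gives the reverse inequality up to $o(n)$. Now condition on $G$, divide by $n$ and let $n\to\infty$.
\end{proof}

We call $e$ a \emph{hash of $B$ of size $t$}. The next result is used only for the undecidability conclusions.

\begin{lemma}[Yashfe~\cite{yashfe}]\label{lem:yashfe}
No algorithm decides, given $k$ and a function $f:2^{[k]}\to\mathbb{Z}_{\ge0}$, whether $f$ is almost entropic.
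\end{lemma}

\section{System Model and Problem Description}\label{sec:model}

Alice holds a uniform string $C$ of $\lfloor nR\rfloor$ bits. She can send to Bob over the channel of Definition~\ref{def:unc}. The parties also have independent private randomness and a two-way authenticated noiseless link. We write $\bX_i,\bY_i\in\bbR^n$ for the input and output of band $i$.

An honest Alice must satisfy $\|\bX_i\|^2\le nP_i$, where $P_i\in(0,\infty]$. A cheating Alice may transmit anything. The case $P_i=\infty$ is the unconstrained setting of the impossibility result in~\cite{bjmy}. At finite power, the binding analysis of~\cite{bjmy} holds a cheating Alice to the honest power limit. Our converse does not apply to that variant.

\begin{definition}[Commitment protocol]
In the \emph{commit phase} of an $(n,R)$-protocol, Alice uses the channel $n$ times. Before, between and after these uses, the parties exchange finitely many noiseless messages, which form the transcript $M$. Let $V_A$ and $V_B$ be their views at the end of this phase. In the \emph{reveal phase}, Alice sends a string $\tilde c$ and an opening $\tilde o$, both computed from her view. Bob accepts or rejects according to a test $T(\tilde c,\tilde o,V_B)$.
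\end{definition}

\begin{definition}[Security]
A protocol is
\begin{itemize}
\item \emph{$\e$-sound} if, for honest parties and every variance vector in $\cS$, Bob accepts $C$ with probability at least $1-\e$;
\item \emph{$\e$-concealing} if $I(C;V_B)\le\e$ for honest Alice and every strategy of Bob;
\item \emph{$\e$-binding} if, against honest Bob, every strategy of Alice has probability at most $\e$ of producing two pairs $(\tilde c,\tilde o)$ and $(\hat c,\hat o)$ with $\tilde c\ne\hat c$ that both pass the test.
\end{itemize}
\end{definition}

The \emph{commitment capacity} $\bbC$ is the supremum of the rates $R$ for which all three properties can be met for every $\e>0$ and all large $n$.

We next describe the secret sharing problem of a channel. For band $i$, list the distinct values among the floors and elasticities $\{\gamma_i^2,E_i(\gamma):\gamma\in\Gamma\}$ as
\[
v_{i,0}>v_{i,1}>\dots>v_{i,k_i}\ge0 .
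\]
A \emph{layer} is a pair $\ell=(i,j)$ with $1\le j\le k_i$, and $\cL$ is the set of layers. Put $v_\ell:=v_{i,j}$ and $v'_\ell:=v_{i,j-1}$. The \emph{width} of $\ell$ is
\begin{equation}\label{eq:width}
w_\ell:=\frac12\log\frac{D_i(v'_\ell)}{D_i(v_\ell)},\qquad\text{where } D_i(v):=\frac{v}{1+v/P_i}.
\end{equation}
If $v_\ell=0$, then $w_\ell=\infty$ and we call the layer \emph{infinite}. All other layers are \emph{finite}. Each mode defines two sets of layers,
\[
Q_\gamma:=\{(i,j)\in\cL:E_i(\gamma)\le v_{i,j}\},\qquad F_\gamma:=\{(i,j)\in\cL:\gamma_i^2\le v_{i,j}\}.
\]
Informally, a cheating Alice in mode $\gamma$ cannot alter the layers in $Q_\gamma$, and a cheating Bob in mode $\gamma$ can read those in $F_\gamma$. Both sets consist of an initial segment of each band, and $F_\gamma$ contains no infinite layer.

\begin{definition}[Secret sharing value]\label{def:S}
An almost entropic function $h$ on $\cL\cup\{0\}$ is \emph{feasible} if
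\[
h(\ell)\le w_\ell\quad(\ell\in\cL),\qquad h(0|Q_\gamma)=0\quad\text{and}\quad h(0|F_\gamma)=h(0)\quad(\gamma\in\Gamma).
\]
We let $\bbS$ be the supremum of $h(0)$ over feasible $h$.
\end{definition}

The element $0$ represents the secret. Likewise, an \emph{access structure} on $[m]$ is a pair of nonempty families $\cQ$ and $\cF$ of subsets, called qualified and forbidden. Some subsets may be in neither family. Its \emph{asymptotic information rate} $\sigma(\cQ,\cF)$ is the maximum of $h(0)$ over almost entropic $h$ on $[m]\cup\{0\}$ with
\[
h(i)\le1\quad(i\in[m]),\qquad h(0|Q)=0\quad(Q\in\cQ),\qquad h(0|F)=h(0)\quad(F\in\cF).
\]
This is the almost entropic version of the classical information rate (cf.~\cite{csirmaz}). The constraints force $h(0)\le m$, and the maximum exists by compactness.

\section{Our Main Results}\label{sec:res}

We begin with the converse.

\begin{theorem}[Converse]\label{thm:conv}
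Every parallel Gaussian UNC has $\bbC\le\bbS$.
\end{theorem}

Call a band \emph{simple} if it has at most one finite layer.

\begin{theorem}[Achievability]\label{thm:ach}
Let $\nu$ be the number of finite layers in bands that are not simple. Then $\bbC\ge\bbS-\nu$. In particular, if all bands are simple, then
\[
\bbC=\bbS .
\]
\end{theorem}

The gap $\nu$ is less than $2d|\Gamma|$, whatever the powers and variances.

\begin{remark}
With a single mode, every band is simple and $\bbS$ is the total width of $Q_\gamma\setminus F_\gamma$. For $d=1$ and elasticity $E>0$, this gives
\[
\bbC=\Big(\frac12\log\frac{1+P/E}{1+P/\gamma^2}\Big)^+ .
\]
The lower bound of~\cite{bjmy} has $P/E$ in the numerator, so it is tight as $P\to\infty$.
\end{remark}

\begin{remark}
With several modes, it is not enough to consider the worst pair of attacks. Take four bands with equal powers and ceiling $4$. Suppose a cheater can lower all variances to $3$, and can further lower to $1$ either band~1 or any two of bands 2, 3, 4. Each band has one layer, of a common width $w$. Every set $Q_\gamma\setminus F_{\gamma'}$ has total width at least $w$. However, the qualified sets are $\{1,2\}$, $\{1,3\}$, $\{1,4\}$ and $\{2,3,4\}$, and the forbidden sets are the maximal unqualified ones. This structure has rate $2/3$~\cite{stinson}. The upper bound on that rate uses only Shannon's inequalities, so it applies to almost entropic functions. Hence $\bbC=2w/3$.
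\end{remark}

Pairs of modes do determine whether the capacity is positive.

\begin{theorem}[Threshold]\label{thm:pos}
For any powers $P_i\in(0,\infty]$, we have $\bbC=0$ if and only if there are modes $\gamma$ and $\bar\gamma$, possibly equal, with $\gamma_i^2+\bar\gamma_i^2\le\delta_i^2$ for every $i$.
\end{theorem}

The value of the capacity, in contrast, encodes the rate problem of secret sharing in full. For the remaining results fix $P\in(0,\infty]$, give every band power $P$, and write $D$ for the common function $D_i$. Put
\[
w:=\frac12\log\frac{D(3)}{D(1)},\qquad w':=\frac12\log\frac{D(4)}{D(2)}.
\]
Call a channel \emph{elementary} if all its ceilings equal $4$ and all its floors lie in $\{1,2,3,4\}$.

\begin{theorem}[Universality]\label{thm:univ}
From any access structure $(\cQ,\cF)$ on $[m]$ one can compute an elementary channel with $2m+2$ bands such that
\[
\bbC=w\,\sigma(\cQ,\cF)+w'.
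\]
\end{theorem}

\begin{theorem}[Undecidability]\label{thm:undec}
From any $f:2^{[k]}\to\mathbb{Z}_{\ge0}$ with $f(\emptyset)=0$ one can compute an elementary channel such that $\bbC=w+w'$ if $f$ is almost entropic, and $\bbC<w+w'$ otherwise. Hence, by Lemma~\ref{lem:yashfe}, no algorithm decides whether a given elementary channel has $\bbC=w+w'$, or whether it has $\bbC\ge w+w'$.
\end{theorem}

For $P=\infty$ the constant $w+w'$ is $\frac12\log6$. The number of bands is part of the input.

\begin{corollary}\label{cor:formula}
Let $P$ be rational or infinite. No algorithm maps each elementary channel to a first-order formula over $(\bbR,+,\times,<)$ that defines the number $2^{2\bbC}$.
\end{corollary}

\begin{proof}
The number $2^{2(w+w')}$ is rational. Given such a formula, Tarski's procedure~\cite{tarski} would decide whether $2^{2\bbC}$ equals it.
\end{proof}

\begin{remark}
The corollary covers any effectively given formula built from sums and differences of $\frac12\log\det$ terms with rational-function entries, and from finitely many maxima and minima over semialgebraic sets with rational coefficients. Water-filling and optimization over covariance matrices are of this form. Theorem~\ref{thm:undec} concerns exact comparison, and we do not know whether $\bbC$ can be approximated to any given accuracy. We also leave open the exact capacity when some band is not simple, and the model in which a cheater may change mode between channel uses.
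\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Converse: Proof of Theorem~\ref{thm:conv}}

Fix a sequence of $(n,R)$-protocols whose security parameter $\e=\e_n$ tends to $0$. We shall build a feasible $h$ with $h(0)=R$.

Run the protocol honestly with every variance at its ceiling. Generate the noise of band $i$ in independent Gaussian increments, so that each input symbol passes through a cascade
\[
\bX_i\to\bW_{i,k_i}\to\dots\to\bW_{i,0}\to\bY_i ,
\]
where $\bW_{i,j}-\bX_i$ has variance $v_{i,j}$ in each coordinate. For $\ell=(i,j)$, write $\bW_\ell:=\bW_{i,j}$ and $\bU_\ell:=\bW_{i,j-1}$. Let
\[
B:=(V_B,\bW_{1,0},\dots,\bW_{d,0}).
\]

\noindent\textbf{(a) Bob cheats.} Bob sets the variances to the floors of $\gamma$. After each channel use he generates the rest of each cascade himself, and he runs the honest protocol on the resulting $\bY$. This reproduces the experiment above, and his view contains $(\bW_{F_\gamma},B)$. Therefore
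\begin{equation}\label{eq:hide}
I(C;\bW_{F_\gamma},B)\le\e .
\end{equation}

\noindent\textbf{(b) Alice cheats.} Alice sets the variances to the floors of $\gamma$ and runs the honest protocol, except that she adds noise of variance $E_i(\gamma)$ to band $i$ before transmitting. What she transmits is a stage $\bA_i$ of the cascade, and $\bA:=(\bA_i)_i$ is determined by $(\bW_{Q_\gamma},B)$. The law of $(V_A,\bA,V_B)$ is again that of the honest experiment.

The same law arises if Alice sends $\bA$ noiselessly and Bob adds the remaining noise. In a noiseless protocol with independent private randomness, the two views are conditionally independent given everything sent. This follows by induction, since each message is a function of the earlier messages and of one party's randomness. Thus $V_A$ and $V_B$ are independent given $(\bA,M)$.

Alice now draws a second view $V'_A$, containing a string $C'$, from the conditional law of $V_A$ given $(\bA,M)$. Then $(V'_A,V_B)$ has the law of $(V_A,V_B)$. By soundness, the honest openings computed from $V_A$ and $V'_A$ both pass with probability at least $1-2\e$. Binding then gives $\bbP(C'\ne C)\le3\e$. By Fano's inequality,
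\begin{equation}\label{eq:bind}
H(C|\bW_{Q_\gamma},B)\le H(C|\bA,M)\le1+3\e nR .
\end{equation}

\noindent\textbf{(c) The information in a layer.} Let $\ell=(i,j)$ be finite, and abbreviate $v=v_\ell$, $v'=v'_\ell$ and $P=P_i$. Write
\begin{equation}\label{eq:bridge}
\bW_\ell=\bX_i+\frac{v}{v'}(\bU_\ell-\bX_i)+\boldsymbol\xi_\ell .
\end{equation}
The vector $\boldsymbol\xi_\ell$ is a linear function of the noise increments, with i.i.d.\ $\cN(0,v(v'-v)/v')$ coordinates. A covariance computation shows that the $\boldsymbol\xi_\ell$ are independent of each other and of all the noise vectors $\bW_{i,0}-\bX_i$ and $\bY_i-\bX_i$. Those noise vectors, $C$ and the parties' randomness determine $(C,\bX,B)$. So the $\boldsymbol\xi_\ell$ are independent of $(C,\bX,B)$, however the parties interact. We may therefore generate the $\bW_\ell$ by~\eqref{eq:bridge} \emph{after} the protocol has ended, in order of increasing $j$.

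At each time, the current noise increments are independent of the current input. Put $\alpha=(P+v)/(P+v')$. The power limit gives
\[
\frac1n\bbE\|\bW_\ell-\alpha\bU_\ell\|^2\le(1-\alpha)^2(P+v)+\alpha^2(v'-v)=\alpha(v'-v).
\]
For $P=\infty$ the outer inequality holds with $\alpha=1$. Apply~\eqref{eq:var} with the Gaussian kernel of mean $\alpha\bU_\ell$ and variance $\alpha(v'-v)$ per coordinate. We obtain
\begin{equation}\label{eq:layer}
I_\ell:=I(\bX_i;\bW_\ell|\bU_\ell)\le\frac n2\log\frac{\alpha v'}{v}=nw_\ell .
\end{equation}

\noindent\textbf{(d) From layers to shares.} By~\eqref{eq:hide} and~\eqref{eq:bind}, the $\bW_\ell$ behave like shares of $C$. They are continuous, however, and~\eqref{eq:layer} bounds only a mutual information. We replace them by discrete variables of small entropy that reveal almost nothing more.

For each finite layer, in order of increasing $j$, generate $\bW_\ell$ from $(\bX_i,\bU_\ell)$ by Lemma~\ref{lem:sfrl}, using a fresh seed $Z_\ell$. By part (c), this leaves the joint law of $C$, $\bX$, $B$ and the $\bW_\ell$ unchanged. The resulting index $J_\ell$ satisfies
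\begin{equation}\label{eq:size}
H(J_\ell)\le I_\ell+O(\log n)\le nw_\ell+O(\log n).
\end{equation}
Set $J_0:=C$, and set $J_\ell:=C$ for each infinite layer. Let $Z$ be the list of all seeds.

If $Q_\gamma$ contains an infinite layer, then $J_{Q_\gamma}$ contains $C$. Otherwise $(J_{Q_\gamma},Z,B)$ determines $\bW_{Q_\gamma}$, one layer after another. In both cases~\eqref{eq:bind} gives
\begin{equation}\label{eq:rec}
H(C|J_{Q_\gamma},Z,B)=o(n).
\end{equation}

\begin{claim}\label{cl:leak}
For $F=F_\gamma$, we have $I(C;J_F,Z,B)=O(\log n)$.
\end{claim}

\begin{proof}
Let $\ell=(i,j)\in F$. The vector $\bW_\ell$ is a function of $(J_\ell,Z_\ell,\bU_\ell)$, and $Z_\ell$ is independent of $(\bX_i,\bU_\ell)$. Hence
\begin{equation}\label{eq:excess}
I(\bX_i;J_\ell,Z_\ell|\bU_\ell,\bW_\ell)=I(\bX_i;J_\ell,Z_\ell|\bU_\ell)-I_\ell\le H(J_\ell)-I_\ell=O(\log n).
\end{equation}
Later steps of the construction use $(J_\ell,Z_\ell)$ only through $\bW_\ell$. So, given $(C,\bX,B,\bW_F)$, the pairs $(J_\ell,Z_\ell)$ with $\ell\in F$ are independent, and the law of each depends only on $(\bX_i,\bU_\ell,\bW_\ell)$.

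Since $F$ consists of initial segments, $(\bW_F,B)$ contains $(\bU_\ell,\bW_\ell)$ for every $\ell\in F$. We may thus apply~\eqref{eq:var} with the product of the kernels $P_{J_\ell,Z_\ell|\bU_\ell,\bW_\ell}$. This gives
\[
I(C,\bX;J_F,Z_F|\bW_F,B)\le\sum_{\ell=(i,j)\in F}I(\bX_i;J_\ell,Z_\ell|\bU_\ell,\bW_\ell),
\]
which is $O(\log n)$ by~\eqref{eq:excess}. Adding~\eqref{eq:hide} shows that $I(C;J_F,Z_F,B)=O(\log n)$. Finally, the seeds outside $F$ are independent of $(C,J_F,Z_F,B)$.
\end{proof}

Define $h_n(I):=\frac1nH(J_I|Z,B)$ for $I\subseteq\cL\cup\{0\}$. These functions are almost entropic and uniformly bounded, so a subsequence converges to an almost entropic $h$. By~\eqref{eq:size}, $h(\ell)\le w_\ell$. By~\eqref{eq:rec}, $h(0|Q_\gamma)=0$. By Claim~\ref{cl:leak}, $h(0|F_\gamma)=h(0)=R$. Thus $h$ is feasible and $R\le\bbS$. \qed

\subsection{Achievability: Proofs of Theorems~\ref{thm:ach} and~\ref{thm:pos}}

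\textbf{Overview:} On each band Alice sends a sum of independent Gaussian vectors, one for each layer. She answers hash challenges on each vector and extracts a key from it. In mode $\gamma$, a cheating Alice is bound to the keys in $Q_\gamma$, and a cheating Bob knows almost nothing about the keys outside $F_\gamma$. Alice shares her string among the layers and encrypts each share with the key of its layer. Bob does not know her mode, so he accepts only if \emph{every} set $Q_\gamma$ reconstructs the announced string.

A \emph{power split} gives each layer a finite power $p_\ell>0$, with $\sum_jp_{i,j}<P_i$ in every band. For $\ell=(i,j)$, put $r_\ell:=\sum_{j'>j}p_{i,j'}$ and
\begin{equation}\label{eq:rho}
\rho_\ell:=\left(\frac12\log\Big(1+\frac{p_\ell}{v_\ell+r_\ell}\Big)-\frac12\log\Big(1+\frac{p_\ell}{v'_\ell}\Big)\right)^{+}.
\end{equation}
This is the key rate of layer $\ell$. An infinite layer has $v_\ell=r_\ell=0$, and so $\rho_\ell=\infty$. The Appendix proves the following.

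\begin{lemma}\label{lem:rate}
For every feasible $h$ and every power split,
\[
\bbC\ge h(0)-\sum_{\ell\in\cL}(h(\ell)-\rho_\ell)^+ .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Infinite layers contribute nothing to the sum in Lemma~\ref{lem:rate}. In a simple band, let the power of the finite layer tend to $P_i$, and let that of the infinite layer, if there is one, tend to $0$. Then $\rho_\ell\to w_\ell$, so the band contributes nothing in the limit.

In any other band, take $p_\ell=D_i(v'_\ell)-D_i(v_\ell)$. These powers sum to at most $D_i(v_{i,0})<P_i$. For a finite layer, write $v=v_\ell$, $D=D_i(v_\ell)$ and $D'=D_i(v'_\ell)$. Since $p_\ell\le D'\le v'_\ell$, the subtracted term in~\eqref{eq:rho} is at most $\frac12$. Since $r_\ell\le D$,
\[
1+\frac{p_\ell}{v+r_\ell}\ge\frac{v+D'}{v+D}\ge\frac{D'}{2D}.
\]
The last inequality is equivalent to $D'(v-D)\le2vD$, which holds because $v-D=vD/P_i$ and $D'\le P_i$. Hence $\rho_\ell\ge w_\ell-1$, and the layer contributes at most $1$. Taking the supremum over $h$ gives $\bbC\ge\bbS-\nu$. The equality for $\nu=0$ follows from Theorem~\ref{thm:conv}.
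\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
If such modes exist, then $E_i(\gamma)\ge\bar\gamma_i^2$ for all $i$, so $Q_\gamma\subseteq F_{\bar\gamma}$. This forces $\bbS=0$, and Theorem~\ref{thm:conv} applies.

Otherwise, for each pair $\gamma,\bar\gamma$ some band has $E_i(\gamma)<\bar\gamma_i^2$. The layer of that band with $v_\ell=E_i(\gamma)$ lies in $Q_\gamma\setminus F_{\bar\gamma}$. As in~\cite{bl}, take a uniform secret bit and, independently for each $\gamma$, split it into random XOR shares among the members of $Q_\gamma$. Each $F_{\bar\gamma}$ misses a share of every splitting, and so learns nothing. For small enough powers we have $v_\ell+r_\ell<v'_\ell$, and hence $\rho_\ell>0$, for all $\ell$. A small positive multiple $h$ of the entropy function of this scheme is then feasible and satisfies $h(\ell)\le\rho_\ell$ for all $\ell$. Lemma~\ref{lem:rate} gives $\bbC\ge h(0)>0$.
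\end{proof}

\subsection{Universality: Proof of Theorem~\ref{thm:univ}}

We use one mode for each qualified set and one for each forbidden set. Since both parties can use every mode, each mode also imposes a second, unwanted constraint. Extra bands make these constraints harmless.

The bands are $1,\dots,m$, a set $A$ of $m+1$ further bands, and a last band $b$. All ceilings are $4$, and the floors are as follows.
\begin{center}
\begin{tabular}{l|c|c|c}
 & bands in $[m]$ & bands in $A$ & band $b$\\ \hline
mode for $Q\in\cQ$ & $3$ on $Q$, $1$ elsewhere & $3$ & $2$\\
mode for $F\in\cF$ & $1$ on $F$, $3$ elsewhere & $1$ & $4$
\end{tabular}
\end{center}
A band in $[m]\cup A$ has the values $3>1$. It has one layer, of width $w$, which we name after the band. Band $b$ has the values $4>2>0$, which give a layer $b$ of width $w'$ and an infinite layer $b_\infty$. All bands are simple, so $\bbC=\bbS$. The sets of layers are:
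\begin{center}
\begin{tabular}{l|c|c}
 & $Q_\gamma$ & $F_\gamma$\\ \hline
mode for $Q$ & $Q\cup A\cup\{b\}$ & $([m]\setminus Q)\cup\{b\}$\\
mode for $F$ & $([m]\setminus F)\cup\{b,b_\infty\}$ & $F\cup A$
\end{tabular}
\end{center}
It remains to show that $\bbS=w\sigma+w'$, where $\sigma=\sigma(\cQ,\cF)$.

\emph{Upper bound.} Let $h$ be feasible with $t:=h(0)-w'>0$, and put $g:=h(\,\cdot\,|A\cup\{b\})$. Then $g(i)\le w$ for $i\in[m]$, and $g(0|Q)=0$ for $Q\in\cQ$. For $F\in\cF$,
\[
g(0|F)\ge h(0|F\cup A)-h(b)\ge t .
\]
Add to $g$ a hash $e$ of $\{0\}$ of size $t$. Then $g(e|Q)=0$ and $g(e|F)=g(e)=t$. Taking $e$ as the secret and dividing by $w$ gives $t\le w\sigma$.

\emph{Lower bound.} Take a function that attains $\sigma$, multiply it by $w$, and rename its secret $s$. Add independent elements of size $w$ for the layers in $A$, and one of size $w'$ for $b$. Let $0$ be a hash of $B:=A\cup\{s,b\}$ of size $t:=w\sigma+w'$, and let $b_\infty$ duplicate $0$. Call the result $h$.

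The set $Q\cup A\cup\{b\}$ determines $B$ and hence $0$. The other qualified sets contain $b_\infty$. For the forbidden sets,
\[
h(B|F\cup A)=w\sigma+w'=t,\qquad h\big(B\,\big|\,([m]\setminus Q)\cup\{b\}\big)\ge(m+1)w\ge t .
\]
The last step uses $\sigma\le m$ and $w'\le w$, which holds because $\log D$ is concave. Thus $h(0|F_\gamma)=h(0)=t$ for every mode, and $h$ is feasible. \qed

\subsection{Undecidability: Proof of Theorem~\ref{thm:undec}}

By Theorem~\ref{thm:univ}, it suffices to compute an access structure with $\sigma\le1$ such that $\sigma=1$ exactly when $f$ is almost entropic. The argument adapts the rigidity of ideal schemes found by Brickell and Davenport~\cite{bd}.

Let $r:=1+\max_If(I)$. The participants form disjoint blocks $B_1,\dots,B_k$ and $U$, with $|B_i|=f(i)$ and $|U|=r$. Write $B_I:=\bigcup_{i\in I}B_i$. For $I\subseteq[k]$ and $J\subseteq U$, declare $B_I\cup J$
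\[
\text{qualified if }\ f(I)+|J|=r,\qquad\text{forbidden if }\ f(I)+|J|=r-1 .
\]
The set $U$ is qualified, and it becomes forbidden when any one participant $u$ is removed. Hence $h(0)\le h(u)\le1$ for every $h$ that meets the constraints, and $\sigma\le1$.

\emph{Suppose $f$ is almost entropic.} Add an independent element $*$ of size $1$, so that $[k]\cup\{*\}$ has value $r$. For each $i$, add the members of $B_i$ one at a time, as hashes of $\{i\}$ of size $1$. Then $B_i$ and $i$ determine each other. Next add the members of $U\cup\{0\}$ one at a time, as hashes of $[k]\cup\{*\}$ of size $1$. The resulting function $h$ is almost entropic, and
\[
h(B_I\cup J)=\min\{f(I)+|J|,\,r\}\qquad\text{for all }J\subseteq U\cup\{0\}.
\]
It meets all the constraints with $h(0)=1$. Hence $\sigma=1$.

\emph{Suppose $\sigma=1$,} and let $h$ attain it. Fix $I$, and put $q:=r-f(I)\in[r]$ and $g:=h(\,\cdot\,|B_I)$. Take $J\subset U$ with $|J|=q-1$, and take $u\in U\setminus J$. By the symmetry of mutual information,
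\[
g(u|J)-g(u|J\cup\{0\})=g(0|J)-g(0|J\cup\{u\})=1 .
\]
Since $g(u|J)\le1$, it follows that $g(u|J)=1$ and $g(u|J\cup\{0\})=0$.

By the first equality and submodularity, every $q$-element subset of $U$ has value $q$ under $g$, so $g(U)\ge q$. By the second, $g(U)\le g(J\cup\{0\})\le q$. We have shown that
\[
h(U|B_I)=r-f(I)\qquad\text{for every }I\subseteq[k].
\]
Taking $I=\emptyset$ gives $h(U)=r$. Therefore
\begin{equation}\label{eq:rigid}
h(B_I)-h(B_I|U)=h(U)-h(U|B_I)=f(I).
\end{equation}
As $h(B_i)\le|B_i|=f(i)$, equation~\eqref{eq:rigid} forces $h(B_i|U)=0$ for each $i$. Then $h(B_I|U)=0$, and so $f(I)=h(B_I)$, for all $I$. Thus $f$ is obtained from $h$ by merging and deleting elements, and it is almost entropic. \qed

\begin{thebibliography}{99}
\bibitem{blum} M. Blum, ``Coin flipping by telephone: a protocol for solving impossible problems,'' \emph{ACM SIGACT News}, 1983.
\bibitem{ck} C. Cr\'epeau and J. Kilian, ``Achieving oblivious transfer using weakened security assumptions,'' in \emph{Proc. FOCS}, 1988.
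\bibitem{wni} A. Winter, A. C. A. Nascimento, and H. Imai, ``Commitment capacity of discrete memoryless channels,'' in \emph{Cryptography and Coding}, 2003.
\bibitem{nbsi} A. C. A. Nascimento, J. Barros, S. Skludarek, and H. Imai, ``The commitment capacity of the Gaussian channel is infinite,'' \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{dks} I. Damg{\aa}rd, J. Kilian, and L. Salvail, ``On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions,'' in \emph{Proc. EUROCRYPT}, 1999.
\bibitem{cdn} C. Cr\'epeau, R. Dowsley, and A. C. A. Nascimento, ``On the commitment capacity of unfair noisy channels,'' \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{rec} A. J. Budkuley, P. Joshi, M. Mamindlapally, and A. K. Yadav, ``On reverse elastic channels and the asymmetry of commitment capacity under channel elasticity,'' \emph{IEEE J. Sel. Areas Commun.}, 2022.
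\bibitem{wht} J. Wu, M. Hayashi, and M. Tomamichel, ``String commitment from unstructured noise,'' arXiv:2501.00281.
\bibitem{bjmy} A. J. Budkuley, P. Joshi, M. Mamindlapally, and A. K. Yadav, ``Commitment over Gaussian unfair noisy channels,'' arXiv:2305.07118, 2023.
\bibitem{yashfe} G. Yashfe, ``On the recognition problem for limits of entropy polymatroids,'' arXiv preprint, 2025.
\bibitem{adt} A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, ``Wireless network information flow: a deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{zou} S. Zou, Y. Liang, L. Lai, and S. Shamai, ``An information theoretic approach to secret sharing,'' \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{lkps} Y. Liang, G. Kramer, H. V. Poor, and S. Shamai, ``Compound wiretap channels,'' \emph{EURASIP J. Wireless Commun. Netw.}, 2009.
\bibitem{li} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, 2023.
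\bibitem{ky} L. K\"uhne and G. Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv preprint, 2022.
\bibitem{dors} Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith, ``Fuzzy extractors: how to generate strong keys from biometrics and other noisy data,'' \emph{SIAM J. Comput.}, 2008.
\bibitem{leg} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{zy} Z. Zhang and R. W. Yeung, ``A non-Shannon-type conditional inequality of information quantities,'' \emph{IEEE Trans. Inf. Theory}, 1997.
\bibitem{mc} F. Mat\'u\v{s} and L. Csirmaz, ``Entropy region and convolution,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{csirmaz} L. Csirmaz, ``Secret sharing and duality,'' \emph{J. Math. Cryptol.}, 2020.
\bibitem{stinson} D. R. Stinson, ``An explication of secret sharing schemes,'' \emph{Des. Codes Cryptogr.}, 1992.
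\bibitem{tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{bl} J. Benaloh and J. Leichter, ``Generalized secret sharing and monotone functions,'' in \emph{Proc. CRYPTO}, 1988.
\bibitem{bd} E. F. Brickell and D. M. Davenport, ``On the classification of ideal secret sharing schemes,'' \emph{J. Cryptology}, 1991.
\bibitem{ez} U. Erez and R. Zamir, ``Achieving $\frac12\log(1+\mathrm{SNR})$ on the AWGN channel with lattice encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, 2004.
\bibitem{sw} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, 1973.
\end{thebibliography}

\appendix

\subsection{Our Achievability Protocol}

We prove Lemma~\ref{lem:rate}. Fix a feasible $h$, a power split, and a positive rate $R$ below the bound of the lemma. Let $\eta>0$ be small. For $\ell=(i,j)$, define
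\[
\lambda_\ell:=\frac{p_\ell}{p_\ell+v_\ell+r_\ell},\qquad
\Delta_\ell:=\frac{p_\ell(v_\ell+r_\ell)}{p_\ell+v_\ell+r_\ell},\qquad
\Delta'_\ell:=\frac{p_\ell v'_\ell}{p_\ell+v'_\ell},\qquad
s_\ell:=\sqrt{\Delta_\ell+2\eta}+k_i\eta .
\]
The factor $\lambda_\ell$ is the minimum mean-square error scaling familiar from lattice coding~\cite{ez}. It satisfies
\begin{equation}\label{eq:mmse}
\Delta_\ell=(1-\lambda_\ell)^2p_\ell+\lambda_\ell^2(v_\ell+r_\ell).
\end{equation}
The first hash length and the key rate of layer $\ell$ are
\[
t_\ell:=\Big\lceil\frac n2\log\frac{2\pi e\,s_\ell^2}{\eta^2}\Big\rceil,\qquad
\beta_\ell:=\Big(\frac12\log\frac{\Delta'_\ell}{s_\ell^2}-3\eta\Big)^+ .
\]
As $\eta\to0$, we have $\beta_\ell\to\rho_\ell$, also for infinite layers. We may therefore fix $\eta$ so that
\begin{equation}\label{eq:R}
R<h(0)-7\eta-\sum_\ell\big(h(\ell)+2\eta-\beta_\ell\big)^+ .
\end{equation}

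\emph{Cells.} Tile $\bbR^n$ by cubes of side $\eta$. For a vector $\bx$ in layer $\ell$, let $[\bx]$ be its cube if $\|\bx\|^2\le2np_\ell$, and let $[\bx]:=\bot$ otherwise. This takes finitely many values.

\emph{Shares.} Choose finite-valued variables $(S_\ell)_{\ell\in\cL\cup\{0\}}$ whose entropy function is within $\eta$ of $h$. Then $H(S_0|S_{Q_\gamma})\le2\eta$ and $H(S_0|S_{F_\gamma})\ge h(0)-2\eta$. For $n$ independent copies, fix source codes that compress $S_\ell^n$ to a string $\Pi_\ell$ of $\lceil n(h(\ell)+2\eta)\rceil$ bits, with vanishing error. Random binning~\cite{sw} works for the finitely many sets $Q_\gamma$ at once. So there are a bin index $\Phi=\Phi(S_0^n)$ of $\lceil3n\eta\rceil$ bits and decoders $\psi_\gamma$ such that
\begin{equation}\label{eq:sw}
\bbP\big(\psi_\gamma(\Pi_{Q_\gamma},\Phi)=S_0^n\ \text{ for all }\gamma\in\Gamma\big)\to1 .
\end{equation}

\noindent$\bullet$ \textbf{Commit Phase:}

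\noindent(C1). Alice draws independent vectors $\bX_\ell$ with i.i.d.\ $\cN(0,p_\ell)$ coordinates, and sends $\bX_i=\sum_j\bX_{i,j}$ on band $i$. If this would break a power limit, she sends zeros and stops.

\noindent(C2). The parties treat the layers one at a time, in order of increasing $j$ within each band. Bob sends a uniformly random function $G_\ell$ with $t_\ell$ output bits, and Alice returns $G_\ell([\bX_\ell])$. Bob then sends a uniformly random function $G'_\ell$ with $\lceil n\eta\rceil$ output bits, and Alice returns $G'_\ell([\bX_\ell])$.

\noindent(C3). Alice sends independent, uniformly random functions $\Ext_\ell$ with $\lfloor n\beta_\ell\rfloor$ output bits. The key of layer $\ell$ is $K_\ell:=\Ext_\ell([\bX_\ell])$.

\noindent(C4). Alice samples $(S_\ell^n)_{\ell\in\cL\cup\{0\}}$ independently of everything else. She sends each $\Pi_\ell$ with its initial bits XORed with those of $K_\ell$. If $\Pi_\ell$ is longer than $K_\ell$, the remaining bits go in the clear.

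\noindent(C5). Alice sends $\Phi$, a uniformly random function $\Ext_0$ with $\lfloor nR\rfloor$ output bits, and $\Theta:=C\oplus\Ext_0(S_0^n)$.

\smallskip
\noindent$\bullet$ \textbf{Reveal Phase:}

\noindent(R1). Alice announces a string $\tilde c$ and vectors $(\bx_\ell)_{\ell\in\cL}$. An honest Alice announces $C$ and $(\bX_\ell)$.

\noindent(R2). Bob computes the keys $\Ext_\ell([\bx_\ell])$ and decrypts the strings of (C4) to obtain $(\tilde\Pi_\ell)$.

\noindent(R3). Bob accepts if all of the following hold.
\begin{enumerate}[(i)]
\item For every $\ell$, the value $[\bx_\ell]$ is not $\bot$ and agrees with both answers in (C2).
\item For every $\ell=(i,j)$,
\[
\Big\|\bx_\ell-\lambda_\ell\Big(\bY_i-\sum_{j'<j}\bx_{i,j'}\Big)\Big\|^2\le n\big[(1-\lambda_\ell)^2p_\ell+\lambda_\ell^2(\delta_i^2+r_\ell)+\eta\big].
\]
\item For every $\gamma\in\Gamma$, we have $\tilde c=\Theta\oplus\Ext_0\big(\psi_\gamma(\tilde\Pi_{Q_\gamma},\Phi)\big)$.
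\end{enumerate}

\subsection{Security Analysis}

An honest Alice stops in (C1) with exponentially small probability. We analyse the protocol without that rule, which changes all distributions by an exponentially small amount.

\smallskip
\noindent\emph{\textbf{(i). $\e$-soundness:}}

For honest parties, the vector inside the norm in test (ii) has i.i.d.\ centred Gaussian coordinates of variance $(1-\lambda_\ell)^2p_\ell+\lambda_\ell^2(\theta_i^2+r_\ell)$. Since $\theta_i^2\le\delta_i^2$, this test passes with probability tending to $1$, uniformly over $\cS$. Test (i) does so by the law of large numbers, and test (iii) does so by~\eqref{eq:sw}.

\smallskip
\noindent\emph{\textbf{(ii). $\e$-concealing:}}

Fix Bob's private randomness, and hence his variance vector. Choose a mode $\gamma$ with $\theta_i^2\ge\gamma_i^2$ for all $i$, and let $F=F_\gamma$. Let $V_0$ be his view after (C3).

\begin{claim}\label{cl:keys}
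The keys $(K_\ell)_{\ell\notin F}$ are exponentially close to being jointly uniform and independent of $(V_0,K_F)$.
\end{claim}

\begin{proof}
Let $\ell=(i,j)\notin F$, and assume $\beta_\ell>0$, since otherwise the key is empty. The floor $\gamma_i^2$ is one of the listed values of band $i$ and exceeds $v_\ell$. Hence $\theta_i^2\ge v'_\ell$.

Let $\Sigma$ consist of $\bY$ and all $\bX_{\ell'}$ with $\ell'\ne\ell$. Given $\Sigma$, the coordinates of $\bX_\ell$ are independent Gaussians of variance $\tau=p_\ell\theta_i^2/(p_\ell+\theta_i^2)\ge\Delta'_\ell$. The event
\[
\cE:=\Big\{[\bX_\ell]\ne\bot,\ \ \|\bX_\ell-\bbE[\bX_\ell|\Sigma]\|^2\ge n(1-\eta)\tau\Big\}
\]
fails with exponentially small probability. On $\cE$, the conditional density is at most $(2\pi\tau)^{-n/2}e^{-n(1-\eta)/2}$. A cube has volume $\eta^n$, so the hypothesis of Lemma~\ref{lem:lhl} holds for $U=[\bX_\ell]$ with
\[
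a=\frac n2\log\frac{2\pi e\,\Delta'_\ell}{\eta^2}-n\eta .
\]
Let $\Lambda$ be Alice's two answers for layer $\ell$. However Bob picks his functions, $\Lambda$ has $t=t_\ell+\lceil n\eta\rceil$ bits. With $b=\lfloor n\beta_\ell\rfloor$ we get $b+t-a\le-n\eta+2$.

The view $V_0$ and all the other keys are functions of $\Sigma$, $\Lambda$ and the independent functions sent in (C3). So $K_\ell$ is exponentially close to uniform given $V_0$ and all the other keys. Replacing the keys outside $F$ one at a time proves the claim.
\end{proof}

Replace the keys outside $F$ by independent uniform strings. The encrypted bits of the corresponding $\Pi_\ell$ then become uniform and independent of everything else Bob sees. Apart from $\Ext_0$ and $\Theta$, his view is now a function of $S_F^n$, of the string $\Lambda$ formed by $\Phi$ and the bits sent in the clear, and of randomness independent of $C$ and the $S_\ell^n$. The length of $\Lambda$ is at most
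\[
3n\eta+n\sum_\ell(h(\ell)+2\eta-\beta_\ell)^++O(1).
\]
By the Chernoff bound, the conditional probability of $S_0^n$ given $S_F^n$ is at most $2^{-n(h(0)-3\eta)}$ outside an exponentially unlikely event. Lemma~\ref{lem:lhl} and~\eqref{eq:R} now show that the pad $\Ext_0(S_0^n)$ is exponentially close to uniform given the rest of the view.

Thus $(C,V_B)$ is exponentially close to a pair of independent variables, uniformly over Bob's strategies. Since $C$ has $O(n)$ bits, the continuity of conditional entropy gives $I(C;V_B)\to0$.

\smallskip
\noindent\emph{\textbf{(iii). $\e$-binding:}}

Fix Alice's private randomness. This fixes her variance vector and the vectors $\mathbf a_i\in\bbR^n$ that she transmits, which may have any norm. Choose a mode $\gamma$ with $\theta_i^2\ge\gamma_i^2$ for all $i$. Bob receives $\bY_i=\mathbf a_i+\bN_i$. His messages do not depend on $\bY$, so both of Alice's openings are independent of the noise.

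For an opening $(\bx_\ell)$ and a layer $\ell=(i,j)$, put
\[
\be_\ell:=\bx_\ell-\lambda_\ell\Big(\mathbf a_i-\sum_{j'<j}\bx_{i,j'}\Big).
\]
Call the opening \emph{near at $\ell$} if $\|\be_\ell\|^2\le n(\Delta_\ell+2\eta)$.

\begin{claim}\label{cl:near}
Except with probability $O(1/n)$, each of Alice's openings that passes test (ii) is near at every $\ell\in Q_\gamma$.
\end{claim}

\begin{proof}
Condition on an opening that is not near at some $\ell=(i,j)\in Q_\gamma$. The left side of test (ii) is $\|\be_\ell-\lambda_\ell\bN_i\|^2$. It has mean $\|\be_\ell\|^2+n\lambda_\ell^2\theta_i^2$ and variance $O(\|\be_\ell\|^2+n)$. Since $\ell\in Q_\gamma$, we have $\delta_i^2-\theta_i^2\le v_\ell$. By~\eqref{eq:mmse}, the mean exceeds the threshold by at least
\[
\|\be_\ell\|^2-n(\Delta_\ell+\eta)\ge\frac{\eta}{\Delta_\ell+2\eta}\,\|\be_\ell\|^2 .
\]
As $\|\be_\ell\|^2\ge2n\eta$, Chebyshev's inequality bounds the probability of passing by $O(1/n)$, uniformly in the opening.
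\end{proof}

\begin{claim}\label{cl:cells}
With probability tending to $1$ over Bob's functions, the following holds for every $(i,j)\in Q_\gamma$. All tuples $(\bx_{i,1},\dots,\bx_{i,j})$ that are near, and pass test (i), at the layers $(i,1),\dots,(i,j)$ lie in the same $j$ cubes.
\end{claim}

\begin{proof}
We use induction on $j$. Suppose the statement holds for $j-1$, and consider the moment just before Bob draws $G_\ell$ for $\ell=(i,j)$. If no tuple of length $j-1$ qualifies, there is nothing to prove.

Otherwise each earlier vector is known to within distance $\eta\sqrt n$. Since $\lambda_\ell\le1$, nearness confines $\bx_\ell$ to a ball of radius $\sqrt n\big(\sqrt{\Delta_\ell+2\eta}+(j-1)\eta\big)$ whose centre is already determined. The cubes that meet this ball lie in a ball of radius $s_\ell\sqrt n$, whose volume is at most $(2\pi e\,s_\ell^2)^{n/2}$. So there are at most $2^{t_\ell}$ candidate cubes.

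The probability that some $n$ candidates share a value of $G_\ell$ is at most
\[
2^{t_\ell}\binom{2^{t_\ell}}{n}2^{-nt_\ell}\le\frac{2^{t_\ell}}{n!},
\]
which tends to $0$ because $t_\ell=O(n)$. Outside this event, Alice's first answer leaves fewer than $n$ candidates. Bob draws $G'_\ell$ after that answer, so two of them collide under $G'_\ell$ with probability at most $n^22^{-n\eta}$. Otherwise her second answer leaves at most one.
\end{proof}

By Claims~\ref{cl:near} and~\ref{cl:cells}, except with vanishing probability, two accepted openings have the same cubes in all layers of $Q_\gamma$. They then give the same keys in these layers, and hence the same $\tilde\Pi_{Q_\gamma}$. Test (iii) for this $\gamma$ forces the two announced strings to be equal. This proves binding and completes the proof of Lemma~\ref{lem:rate}. \qed

\end{document}
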